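# THE ARITHMETIC EXPONENT OF RECOGNIZING POSITIVELY GENERATED LATTICE-SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In portfolio insurance one needs to know whether the span of $n$ linearly independent positive vectors of $\mathbb R^m$ is a lattice in the coordinate-wise order. Del Valle, Kreinovich and Wojciechowski decided this with $m$ linear programs, and methods of nonnegative matrix factorization decide it with $O(mn^2)$ operations. We determine the exact exponent of the problem for algorithms that use real arithmetic and comparisons. If $m>n$ and $m=n^{k+o(1)}$ for a fixed $k\ge1$, then $n^{\omega(k)+o(1)}$ operations are sufficient and necessary, where $\omega(k)$ is the exponent of multiplying an $n^k\times n$ matrix by an $n\times n$ matrix. The algorithm is deterministic, and the lower bound holds also for randomized algorithms with two-sided error. If the given basis is not positive, one additional linear program suffices, and the problem is then as hard as the feasibility of linear inequalities with integer coefficients.

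*Key words and phrases.* Lattice-subspace, directed order, matrix multiplication, border rank, algebraic computation tree.

## 1. Introduction

The minimum-cost insurance of a portfolio is independent of arbitrage-free security prices exactly when the span of the available securities is a lattice [2]. It is therefore natural to ask how much computation is needed to recognize such spans.

We order $\mathbb R^m$ coordinate-wise and call a vector *positive* if all its coordinates are nonnegative. A subspace $W$, with the inherited order, is *directed* if it is spanned by its positive vectors. It is a *lattice-subspace* if any two of its elements have a least upper bound in $W$. Every lattice-subspace is directed. A basis of $W$ is a *positive basis* if its nonnegative combinations are exactly the positive vectors of $W$.

The *lattice problem* is the following: given a nonnegative $m\times n$ matrix $X$ of rank $n$, decide whether its column space $\langle X\rangle$ is a lattice-subspace.

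Abramovich, Aliprantis and Polyrakis [1] gave a criterion and an exponential algorithm. The main theorem of Del Valle, Kreinovich and Wojciechowski [12, Theorems 2.5 and 2.6] is a polynomial algorithm which solves $m$ linear programs; see also [22]. The criterion of [1] is a case of the separability condition in nonnegative matrix factorization [5]. Hence the successive projection algorithm, analyzed by Gillis and Vavasis [16], solves the problem in $O(mn^2)$ operations. This is the best earlier bound known to us, and we know of no earlier lower bound beyond the order of the input size.

We count operations in *algebraic computation trees* over $\mathbb R$. A step either applies $+,-,\times,\div$ to input entries, real constants or earlier results, or branches on the sign of one such quantity. Division by zero must not occur on an admissible input. The cost is the depth of the tree. A *randomized* algorithm is a probability distribution on finitely many trees which errs with probability at most $1/3$ on each admissible input, and its cost is the largest depth. Let $T_{\rm det}(m,n)$ and $T_{\rm ran}(m,n)$ be the least deterministic and randomized costs of the lattice problem. Our lower bounds concern this model and not bit complexity.

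For $k\ge1$, let $\omega(k)$ be the infimum of the $\tau$ such that an $\lceil n^k\rceil\times n$ matrix can be multiplied by an $n\times n$ matrix in $O(n^\tau)$ operations. Thus $\omega(k)\ge k+1$. Let $\underline R(r,p,q)$ be the border rank of the product of an $r\times p$ and a $p\times q$ matrix; the definition is recalled in Section 3.

**Theorem 1.1.**

(a) *Fix $k\ge1$ and $\tau>\omega(k)$. A deterministic algorithm solves the lattice problem, and finds a positive basis when the answer is yes, in $O\big((m+n^k)\,n^{\tau-k}\big)$ operations.*

(b) *There is an absolute constant $\kappa>0$ such that, for all $m>n\ge4$,*
$$T_{\rm det}(m,n)\ge\kappa\,\underline R(m,n,n),\qquad T_{\rm ran}(m,n)\ge\frac{\kappa\,\underline R(m,n,n)}{\log m}.$$

(c) *Fix $k\ge1$. If $n\to\infty$, $m>n$ and $m=n^{k+o(1)}$, then both $T_{\rm det}(m,n)$ and $T_{\rm ran}(m,n)$ equal $n^{\omega(k)+o(1)}$.*

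Recent preprints give $\omega(1)\le9/4$ [19] and $\omega(k)\le k+1+\frac1{4k}$ [3, 25]. With these bounds, the algorithm takes $O(mn^{5/4+\varepsilon})$ operations for all $m\ge n$, and $O(mn^{1+1/(4k)+\varepsilon})$ operations when $m\ge n^k$. With the equality $\omega(1)=9/4$ announced in [20], the complexity is exactly $n^{9/4+o(1)}$ for $n<m=O(n)$. None of our proofs uses these numerical values.

Part (a), proved in Section 2, combines known ingredients. The main new step is the lower bound in Section 3. In Section 4 we consider bases which are not positive.

## 2. Lattice Order

Let $y_1,\dots,y_m$ be the rows of $X$. For a list $I$ of indices, $X_I$ denotes the corresponding submatrix of rows. The set $I$ is *fundamental* if the rows of $X_I$ are linearly independent and every $y_i$ is a nonnegative combination of them. Theorem 2.6 of [1] states that, for nonnegative $X$ of rank $n$,
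$$\langle X\rangle\text{ is a lattice-subspace}\iff X\text{ has a fundamental set}.\tag{2.1}$$
This equivalence holds for every real $X$ of rank $n$. Indeed, neither side depends on the chosen basis of $\langle X\rangle$, and each side implies that there is a basis of positive vectors. For the right side, take the columns of $XX_I^{-1}$.

Our algorithm scales the rows into an affine hyperplane, as in [21], and looks for vertices of their convex hull. The use of Gaussian elimination to find such vertices appears in Geng et al. [15]. Selecting vertices by a strictly convex function is the idea of [16], and recursive elimination by matrix products goes back to Bunch and Hopcroft [7]. We use the convex function only to break ties. It then needs no updating, and the elimination can be done in blocks.

The input is $X$ together with a vector $c$ such that $y_ic>0$ for every nonzero row. For nonnegative $X$ we take $c=(1,\dots,1)^T$. Zero rows affect nothing and are deleted first.

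> **LATTICE**$(X,c)$
>
> 1. For each $i$, put $\sigma_i:=y_ic$, $p_i:=y_i/\sigma_i$ and $\rho_i:=\|p_i\|_2^2$. Let $P$ have the rows $p_i$.
> 2. $(I,H):=\mathbf{ELIM}(P)$.
> 3. If $H\ge0$, return `yes` and the columns of $\operatorname{diag}(\sigma)H$. Otherwise return `no`.

> **ELIM**$(Z)$, where $Z$ has $d$ columns
>
> 1. If $d=1$: among the indices maximizing $|Z_i|$, choose $i$ with the largest $\rho_i$, and return $((i),\,Z/Z_i)$.
> 2. Split $Z=(Z'\mid Z'')$, where $Z'$ has $\lfloor d/2\rfloor$ columns.
> 3. $(I',H'):=\mathbf{ELIM}(Z')$.
> 4. $S:=Z''-H'Z''_{I'}$.
> 5. $(I'',H''):=\mathbf{ELIM}(S)$.
> 6. Return the list $(I',I'')$ and the matrix $(H'-H''H'_{I''}\mid H'')$.

We first verify the answer and then count the operations.

**Definition 2.1.** An index $i$ is *extreme* if, in every representation $p_i=\sum_j\mu_jp_j$ with all $\mu_j\ge0$, we have $p_j=p_i$ whenever $\mu_j>0$.

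**Lemma 2.2.** *Let $Z$ have $d$ linearly independent columns, all in $\langle P\rangle$. Then $\mathbf{ELIM}(Z)$ returns a list $I$ of $d$ extreme indices and a matrix $H$ with $\langle H\rangle=\langle Z\rangle$ and $H_I=\mathrm{Id}$.*

*Proof.* Let $d=1$. Then $Z_j=p_ja$ for some vector $a$, and the chosen $Z_i$ is nonzero. Suppose that $p_i=\sum\mu_jp_j$ with $\mu_j\ge0$. Multiplying by $c$ gives $\sum\mu_j=1$. Since $|Z_i|\le\sum\mu_j|Z_j|$, every $j$ with $\mu_j>0$ also maximizes $|Z_j|$, and so has $\rho_j\le\rho_i$. Hence
$$\sum_j\mu_j\|p_j-p_i\|_2^2=\sum_j\mu_j\rho_j-\rho_i\le0,$$
and $i$ is extreme.

Let $d>1$. By induction, $\langle H'\rangle=\langle Z'\rangle$ and $H'_{I'}=\mathrm{Id}$. So $(H'\mid S)$ has column space $\langle Z\rangle$, and $S_{I'}=0$. In particular, the induction hypothesis applies to $S$. It gives $\langle H''\rangle=\langle S\rangle$, $H''_{I''}=\mathrm{Id}$, and consequently $H''_{I'}=0$. The returned matrix therefore has column space $\langle Z\rangle$. Its rows in $I'$ form $(\mathrm{Id}\mid0)$, and its rows in $I''$ form $(0\mid\mathrm{Id})$. □

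**Theorem 2.3.** *Let $X$ have rank $n$, and let $y_ic>0$ for all nonzero rows. Then $\mathbf{LATTICE}(X,c)$ answers* `yes` *if and only if $\langle X\rangle$ is a lattice-subspace. In that case it returns a positive basis.*

*Proof.* The matrices $X$ and $P$ have the same fundamental sets. By Lemma 2.2, $P_I$ is invertible and $P=HP_I$.

If $H\ge0$, then $I$ is fundamental. The columns of $\operatorname{diag}(\sigma)H$ are positive and span $\langle X\rangle$, and their rows in $I$ form a diagonal matrix with strictly positive diagonal. So they are a positive basis.

Conversely, let $J$ be fundamental. Each $i\in I$ is extreme, so $p_i=p_j$ for some $j\in J$. The $n$ rows of $P_I$ are distinct and $|J|=n$. Thus $P_I$ and $P_J$ have the same rows up to order, and $H=PP_I^{-1}\ge0$. □

**Theorem 2.4.** *For fixed $k\ge1$ and $\tau>\omega(k)$, the algorithm* **LATTICE** *can be run in $O((m+n^k)n^{\tau-k})$ operations.*

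*Proof.* Let $d\le n$. Cutting the rows into blocks of height $\lceil d^k\rceil$, we multiply an $m\times d$ matrix by a $d\times d$ matrix in
$$O\big((m/d^k+1)\,d^\tau\big)=O\big((m+n^k)\,d^{\tau-k}\big)$$
operations. So the cost $t(d)$ of **ELIM** satisfies $t(1)=O(m)$ and
$$t(d)\le t(\lfloor d/2\rfloor)+t(\lceil d/2\rceil)+O\big((m+n^k)\,d^{\tau-k}\big).$$
Since $\tau-k>1$, the costs of the levels of the recursion decrease geometrically, and $t(n)$ has the stated order. The remaining steps cost $O(mn)$. □

Theorems 2.3 and 2.4 prove Theorem 1.1(a).

**Remark 2.5.** The exponents $\omega(k)$ can be approached by recursive bilinear algorithms with rational constants (cf. [8, Chapter 15]). With this choice, all numbers occurring on a rational input have polynomial length. Indeed, if $j$ indices have been chosen when a call begins, its argument $Z$ consists of columns of $P$, reduced by combinations of the first $j$ columns so as to vanish in the chosen rows. Its entries are thus quotients of minors of $P$. The call returns $ZZ_I^{-1}$, and the multiplication routines compute only linear and bilinear forms with short coefficients. So the algorithm is strongly polynomial.

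## 3. Lower Bound

Bürgisser, Karpinski and Lickteig related several decision problems of linear algebra to matrix multiplication [9], and studied randomized tests in [10]. The closest result to ours is due to Chen [11], who showed that a deterministic real tree deciding $AB=C$ has cost at least a constant times the border rank. That bound fails for randomized trees, because of Freivalds' test [14].

We shall instead embed the entrywise inequality $AB\le C$ in the lattice problem. An algorithm must notice a very small change of sign in any one entry of $C-AB$, an idea which goes back to Rabin [23]. We multiply together the polynomials that it tests, and recover an approximate matrix multiplication algorithm from the logarithm of their product. For nearly square $X$ we use a theorem of Andrews [4].

The *rank* of a trilinear form is the least number of products of three linear forms, one in each group of variables, which sum to it. The *border rank* $\underline R(r,p,q)$ is the least rank, over the Laurent series field $\mathbb R((s))$, of a trilinear form with coefficients in $\mathbb R[[s]]$ whose value at $s=0$ is
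$$\sum_{i\le r,\ j\le p,\ l\le q}u_{ij}v_{jl}z_{il}.$$
It is monotone and, by block decomposition, subadditive in each argument. We use two further known facts.

* (Bini [6]; see [18] for rectangular exponents.) For $n\ge2$ and $k\ge1$,
$$\underline R(\lceil n^k\rceil,n,n)\ge n^{\omega(k)}.\tag{3.1}$$
* (Andrews [4, Section 3].) There is an absolute constant $\kappa_0>0$ with the following property. For $n\ge4$, a division-free computation of any nonzero polynomial in the ideal generated by the $n\times n$ minors of a matrix of variables uses at least $\kappa_0\underline R(n,n,n)$ multiplications.

By storing numerators and denominators separately, we can remove all divisions from a tree while multiplying its depth by at most $4$. *For the rest of this section the trees are division-free.* Each branching node then tests the sign of a polynomial in the input.

We begin with a simple case of (2.1).

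**Lemma 3.1.** *Suppose that the first $n\ge2$ rows of $X$ form an invertible matrix $M$, and write $XM^{-1}=\binom{\mathrm{Id}}{H}$. Suppose that the first two entries of each nonzero row of $H$ are strictly positive. Then $\langle X\rangle$ is a lattice-subspace if and only if $H\ge0$.*

*Proof.* If $H\ge0$, then $\{1,\dots,n\}$ is fundamental. Conversely, let $J$ be fundamental and let $j\le n$. Write the $j$-th unit vector as a nonnegative combination of the rows of $XM^{-1}$ indexed by $J$. Looking at a coordinate in $\{1,2\}\setminus\{j\}$ shows that no nonzero row of $H$ is used. Hence $j\in J$. Therefore $J=\{1,\dots,n\}$, and $H\ge0$. □

The next lemma is a version of Strassen's truncation argument [24]. In it, and in Lemma 3.4, additions and multiplications by constants are not counted.

**Lemma 3.2.** *Let a polynomial in three groups of variables $U,V,Z$ be computed over a field without divisions and with $L$ multiplications. Then its trilinear part, that is, its part of degree one in each group, has rank at most $6L$.*

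*Proof.* Write $g_0,g_U,g_{UV},\dots$ for the parts of $g$ which have degree one in the indicated groups and degree zero in the others. For a product we have
$$(gh)_{UV}=g_0h_{UV}+h_0g_{UV}+g_Uh_V+g_Vh_U.$$
By induction, the $UV$-part of every intermediate result is a linear combination of the $2L$ products $g_Uh_V$ and $g_Vh_U$ which arise at the multiplication steps. The same holds for $UZ$ and $VZ$. This gives a list of $6L$ products of two linear forms.

The part $(gh)_{UVZ}$ equals $g_0h_{UVZ}+h_0g_{UVZ}$ plus six terms, each a bilinear part of one factor times a linear part of the other. By induction again, the trilinear part of every intermediate result is $\sum_\beta\beta\lambda_\beta$, where $\beta$ runs over the list and $\lambda_\beta$ is a linear form in the remaining group. □

Now let $A,B,C$ be matrices of variables of sizes $r\times p$, $p\times q$ and $r\times q$. We also regard $r\times q$ matrices as column vectors of length $N=rq$. For a real polynomial $g(A,B,C)$ put
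$$\tilde g(A,B,F)=g(A,B,AB+F).$$

**Definition 3.3.** Let $w$ be a vector of $N$ positive integers. We say that $g$ has *initial exponent* $e\in\mathbb Z_{\ge0}^N$ and *initial coefficient* $\gamma\ne0$, with respect to $w$, if
$$\tilde g=\gamma(A,B)\,F^e+\sum_{e':\ w\cdot e'>w\cdot e}\gamma_{e'}(A,B)\,F^{e'}.$$

Initial exponents add under multiplication. Any finitely many nonzero polynomials have initial exponents with respect to a common $w$: take $w_l=d^{\,l}$, with $d$ larger than the degrees of all the $\tilde g$.

**Lemma 3.4.** *Let $G(A,B,C)$ be computed without divisions and with $L$ multiplications. Suppose that, for some $w$, it has an initial exponent $e$ with $e_l\ge1$ for all $l$. Then $\underline R(r,p,q)\le6L+12$.*

*Proof.* Let $\gamma$ be the initial coefficient, and choose real $A_0,B_0$ with $\gamma(A_0,B_0)\ne0$. Put $\mathcal O=\mathbb R[[s]]$ and $D=\operatorname{diag}(s^{w_1},\dots,s^{w_N})$, and let $\mathbf 1$ be the vector of ones. The polynomial
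$$\Phi(U,V,\xi)=s^{-w\cdot e}\,\tilde G\big(A_0+U,\ B_0+V,\ D(\mathbf 1+\xi)\big)$$
has coefficients in $\mathcal O$, and
$$\Phi\equiv\gamma(A_0+U,B_0+V)\prod_l(1+\xi_l)^{e_l}\pmod s.$$
So $\Phi(0)$ is a unit of $\mathcal O$. The formal power series $\Lambda=\log(\Phi/\Phi(0))$ in $U,V,\xi$ has coefficients in $\mathcal O$, and
$$\Lambda\equiv\log\frac{\gamma(A_0+U,B_0+V)}{\gamma(A_0,B_0)}+\sum_le_l\log(1+\xi_l)\pmod s.$$
Let $\Theta(U,V,\xi)$ be the trilinear part of $\Lambda$. Write the part of $\Lambda$ which is quadratic in $\xi$ and free of $U,V$ as $\frac12\xi^TQ\xi$, with $Q$ symmetric. Then $Q\equiv-\operatorname{diag}(e)\pmod s$. Since every $e_l$ is nonzero, $Q$ is invertible over $\mathcal O$.

Now work over $\mathbb R((s))$ and substitute
$$\xi=Z-D^{-1}(UV).$$
The third argument of $G$ becomes
$$(A_0+U)(B_0+V)+D(\mathbf1+\xi)=A_0B_0+A_0V+UB_0+D\mathbf1+DZ,$$
which is affine in $U,V,Z$. Hence the polynomial
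$$E=\Phi\big(U,V,Z-D^{-1}(UV)\big)/\Phi(0)-1$$
is computed with $L$ multiplications. It has no constant term, so $\log(1+E)$ agrees with $E-E^2/2+E^3/3$ up to degree three. By Lemma 3.2, the trilinear part of $\log(1+E)$ has rank at most $6(L+2)$.

We compute this trilinear part from $\Lambda$. Take a monomial of degrees $(i,j,h)$ in $(U,V,\xi)$. After the substitution it has terms of degrees $(i+a,\,j+a,\,h-a)$ in $(U,V,Z)$, where $0\le a\le h$. Such a term is trilinear only if $(i,j,h)=(1,1,1)$ and $a=0$, or $(i,j,h)=(0,0,2)$ and $a=1$. The trilinear part is therefore
$$\Theta(U,V,Z)-Z^TQD^{-1}(UV).$$
The linear substitution $Z=-Q^{-1}DZ'$ does not increase its rank, and turns it into
$$Z'^{\,T}(UV)-\Theta(U,V,Q^{-1}DZ').$$
The first term is the matrix multiplication form. The coefficients of the second lie in $s\mathcal O$, because $\Theta$ and $Q^{-1}$ are defined over $\mathcal O$ and $D\equiv0\pmod s$. □

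**Theorem 3.5.** *Let $m>n\ge4$, and put $r=m-n$, $p=\lfloor n/2\rfloor$, $q=n-p$. If a division-free algorithm of cost $T$ solves the lattice problem, then*
$$\underline R(r,p,q)\le6tT+12,$$
*where $t=1$ for a deterministic algorithm and $t=1+\lceil2\log_2(rq)\rceil$ for a randomized one.*

*Proof.* Restrict the algorithm to inputs
$$X(A,B,C)=\begin{pmatrix}\mathrm{Id}_p&B\\0&\mathrm{Id}_q\\A&C\end{pmatrix}.$$
These have rank $n$. The matrix $H$ of Lemma 3.1 is $(A\mid C-AB)$. Since $p\ge2$, for $A$ with strictly positive entries the column space is a lattice-subspace if and only if $C\ge AB$.

The trees test finitely many polynomials in $A,B,C$. Choose $w$ so that all the nonzero ones have initial exponents. Choose $A_0,B_0$ with strictly positive entries at which none of the initial coefficients vanishes.

For a sign vector $\epsilon\in\{\pm1\}^N$ and a real $s>0$, let $F^{(\epsilon)}$ have the entries $\epsilon_ls^{w_l}$. If a tested polynomial $g$ has initial exponent $e$ and initial coefficient $\gamma$, then
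$$g\big(A_0,B_0,A_0B_0+F^{(\epsilon)}\big)=s^{w\cdot e}\Big(\gamma(A_0,B_0)\prod_l\epsilon_l^{e_l}+O(s)\Big).\tag{3.2}$$
Fix $s$ so small that, for all such $g$ and all $\epsilon$, the first term determines the sign in (3.2) and $A_0B_0+F^{(\epsilon)}\ge0$.

Let $X_0$ be the input $X(A_0,B_0,A_0B_0+F^{(\epsilon)})$ with all signs $+1$. For $1\le l\le N$, let $X_l$ be the input in which only $\epsilon_l$ is $-1$. All these inputs are admissible. The correct answer is `yes` for $X_0$ and `no` for each $X_l$ with $l\ge1$.

Say that a tree *covers* $l$ if it is correct on both $X_0$ and $X_l$. The two paths must then separate at a test on the path of $X_0$. The polynomial tested there is nonzero, and by (3.2) its initial exponent has an odd $l$-th coordinate.

A deterministic algorithm covers every $l$. A tree drawn from a randomized algorithm covers each fixed $l$ with probability at least $1/3$. Since $N(2/3)^t<1$, some choice of $t$ trees covers all $l$.

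Let $G$ be the product of all the nonzero polynomials tested on the paths of $X_0$ in these $t$ trees. Each arithmetic step on a path requires at most one multiplication, and each test requires at most one more to form the product. So $G$ is computed with at most $tT$ multiplications. Every coordinate of its initial exponent is at least $1$, and Lemma 3.4 applies. □

This bound weakens when $m-n$ is small. The next theorem covers that range.

**Theorem 3.6.** *Let $m>n\ge4$. A division-free randomized algorithm for the lattice problem has cost $T\ge\kappa_0\underline R(n,n,n)$.*

*Proof.* Restrict to inputs consisting of an $n\times n$ matrix $M$, one more row $y$, and $m-n-1$ zero rows. For each nonzero tested polynomial $g(M,y)$, substitute $y=\lambda M$, where $\lambda$ is a row of variables. The result is a nonzero polynomial, so it has the form
$$g(M,\lambda M)=\lambda_n^{e}\,\gamma(M,\lambda_1,\dots,\lambda_{n-1})+O(\lambda_n^{e+1}),\qquad\gamma\ne0.$$
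Choose strictly positive values for the entries of $M$ and for $\lambda_1,\dots,\lambda_{n-1}$, so that $\det M$ and all the $\gamma$ are nonzero.

For small $s>0$, both choices $\lambda_n=\pm s$ give admissible inputs. By Lemma 3.1 they have different answers. Some tree is correct on both, so, for $s$ small enough, some tested $g$ has odd $e$.

For this $g$, the polynomial $g(M,\lambda M)$ vanishes identically on $\lambda_n=0$. Thus $g$ vanishes at every complex point where $y$ lies in the span of the first $n-1$ rows of $M$. Let $M'$ be $M$ with its last row replaced by $y$. These points are dense in the hypersurface $\det M'=0$. Since the determinant is irreducible, $\det M'$ divides $g$.

So $g$ is a nonzero element of the ideal of $n\times n$ minors of $\binom My$, and it is computed with at most $T$ multiplications. Andrews' theorem gives the bound. □

*Proof of Theorem 1.1(b) and (c).* If $m<2n$, then $\underline R(m,n,n)\le2\underline R(n,n,n)$, and we apply Theorem 3.6. If $m\ge2n$, then $m\le2r$, $n\le3p$ and $n\le2q$ in the notation of Theorem 3.5. Hence $\underline R(m,n,n)\le12\,\underline R(r,p,q)$, and we apply that theorem with $T\ge1$ and $t=1$ or $t=O(\log m)$. Removing divisions changes only the constant. This proves (b).

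Let $m=n^{k+o(1)}$. By (3.1) and subadditivity,
$$n^{\omega(k)}\le\big\lceil\lceil n^k\rceil/m\big\rceil\,\underline R(m,n,n)=n^{o(1)}\,\underline R(m,n,n).$$
So (b) gives $T_{\rm ran}\ge n^{\omega(k)-o(1)}$. Part (a) gives $T_{\rm ran}\le T_{\rm det}\le n^{\tau+o(1)}$ for every $\tau>\omega(k)$. This proves (c). □

## 4. Directed Order

In [12, Section 3], directedness is tested by solving one system of inequalities for each basis vector. The standard description by an order unit needs only one system. Its solution is also the vector $c$ required in Section 2.

**Theorem 4.1.** *Let $X$ be any real $m\times n$ matrix of rank $n$ without zero rows. Then $\langle X\rangle$ is directed if and only if the system $Xc\ge\mathbf1$ has a solution. One linear program, followed by the operations counted in Theorem 2.4, decides whether $\langle X\rangle$ is a lattice-subspace.*

*Proof.* A directed subspace has a basis of positive vectors. No coordinate vanishes identically on $\langle X\rangle$, so the sum of this basis is strictly positive, and a multiple of it is at least $\mathbf1$. Conversely, if $u=Xc\ge\mathbf1$, then every $v\in\langle X\rangle$ is the difference of the positive vectors $v+tu$ and $tu$ for large $t$.

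If the system has no solution, then $\langle X\rangle$ is not directed and so is not a lattice-subspace. Otherwise we run $\mathbf{LATTICE}(X,c)$. □

We finish by showing that the lattice test for arbitrary bases itself contains linear programming. The construction uses the classical lexicographic perturbation.

**Theorem 4.2.** *Given $A\in\mathbb Z^{r\times q}$ and $b\in\mathbb Z^r$, put $N=r+q$. With $O(N^2)$ arithmetic operations on numbers of polynomial length, one can construct a rational basis of an $(N+1)$-dimensional subspace $W\subseteq\mathbb R^{2N+2}$ for which the following are equivalent:*

(i) *the system $Ax\le b$, $x\ge0$ has a real solution;*

(ii) *$W$ is a lattice-subspace;*

(iii) *$W$ is directed.*

*Proof.* Let $\Delta\ge1$ be an integer bounding the absolute values of all minors of $(A\mid b)$. By Hadamard's inequality we may take the product of $1+\|a\|_2^2$ over the rows $a$ of this matrix. Put
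$$\eta=\frac1{4\Delta},\qquad\beta=\frac{\eta^N}{2\Delta},\qquad\delta=\frac{\beta^2}{\Delta},$$
$$b'=b+(\eta,\dots,\eta^r)^T,\qquad f=(\eta,\dots,\eta^q)^T.$$
Let $W$ consist of the vectors
$$\big(x,\ y,\ \theta b'-Ax,\ \theta f+A^Ty,\ \theta,\ \theta\delta-f^Tx-b'^Ty\big),\qquad x\in\mathbb R^q,\ y\in\mathbb R^r,\ \theta\in\mathbb R.$$

Consider the dual pair of programs
$$\min\{f^Tx: Ax+u=b',\ x,u\ge0\},\qquad\max\{-b'^Ty: v-A^Ty=f,\ y,v\ge0\}.$$
By Cramer's rule, a basic variable in any basic solution of either program has the value $h(\eta)/d$. Here $d$ is an integer with $1\le|d|\le\Delta$, and $h$ is an integer polynomial of degree at most $N$ with coefficients at most $\Delta$ in absolute value. The polynomial $h$ is nonzero because a row of an inverse matrix is nonzero.

Since $\Delta\eta/(1-\eta)\le1/2$, the number $h(\eta)$ has the sign of the lowest nonzero coefficient of $h$, and $|h(\eta)|\ge\eta^N/2$. So every basic variable has absolute value at least $\beta$. Moreover, a feasible basis for $b'$ remains feasible for $b$, as $h(\eta)/d>0$ implies $h(0)/d\ge0$. Since $b'\ge b$, the first program is feasible if and only if (i) holds.

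If (i) fails, then $\theta=0$ on every positive vector of $W$, so $W$ is not directed. Thus (iii) implies (i). As (ii) implies (iii), it remains to prove that (i) implies (ii).

Assume (i). The first program is feasible and bounded below by $0$. So the two programs have complementary optimal basic solutions $(x^*,u^*)$ and $(v^*,y^*)$. In each of the $N$ pairs $(x_j,v_j)$ and $(u_i,y_i)$, exactly one variable is basic. Call the nonbasic variables $t_1,\dots,t_N$, and let $\beta_i\ge\beta$ be the optimal value of the partner $t_i'$ of $t_i$.

All solutions of the two systems of equations satisfy $f^Tx+b'^Ty=v^Tx+u^Ty$. Applying this to the pairs $(x,y^*)$, $(x^*,y)$ and $(x^*,y^*)$, we get
$$f^Tx+b'^Ty=\sum_i\beta_it_i.$$
The two optimal tableaux give $t_j'=\beta_j+\sum_i\tau_{ji}t_i$, with $|\tau_{ji}|\le\Delta$ by Cramer's rule.

Homogenize these relations, so that $u=\theta b'-Ax$ and $v=\theta f+A^Ty$. The coordinates of $W$ are then the $t_i$, the $t_j'$, $\theta$, and $t_0=\theta\delta-\sum_{i\ge1}\beta_it_i$. We obtain
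$$\theta=\frac1\delta\Big(t_0+\sum_{i\ge1}\beta_it_i\Big),\qquad t_j'=\frac{\beta_j}{\delta}\,t_0+\sum_{i\ge1}\Big(\frac{\beta_i\beta_j}{\delta}+\tau_{ji}\Big)t_i.$$
All the coefficients are nonnegative, because $\beta_i\beta_j/\delta\ge\Delta$. So every coordinate of $W$ is a nonnegative combination of $t_0,\dots,t_N$. Since $\dim W=N+1$, these coordinates are linearly independent. They form a fundamental set, and (ii) follows from (2.1). □

If $\Delta$ is taken to be a sufficiently large power of two, the construction runs in logarithmic space. Linear feasibility is P-complete [13], so for arbitrary rational bases both the lattice test and the directedness test are P-complete.

Also, extending Theorem 1.1(a) to arbitrary bases would decide the systems in Theorem 4.2 in $O(N^{\omega(1)+\varepsilon})$ operations, independently of the size of their coefficients. The best such bound known to us is $O(N^{50})$ [17].
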